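# On the convergence and optimal complexity of derivative-free trust-region methods with bounded evaluation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study derivative-free trust-region methods for a function of $n$ variables that is bounded below and has an $L$-Lipschitz gradient, when every function value carries an arbitrary error bounded by a known $\epsilon_f$. We describe a class of methods for which, with suitable parameters, $\limsup_k\|\nabla f(x_k)\|=O(\sqrt{L\epsilon_f})$ independently of $n$ (almost surely, if randomized). For $\epsilon_f=0$ this gives the conclusion of the convergence theorem of Conn, Scheinberg and Toint.

We then determine the cost of reaching $\|\nabla f\|\le\epsilon$. Let $\Gamma$ bound the initial optimality gap, and put $K=L\Gamma/\epsilon^2$ and $\tau=L\epsilon_f/\epsilon^2$. For $K\ge1$ and $\tau\le c$, our methods need at most $CnK\exp(Cn\tau^q)$ evaluations, where $q=1$ for the deterministic variant and $q=2$, in expectation, for the randomized one. If $n\ge C$ and $C\le K\le\exp(cn/\log n)$, no algorithm of the same type can do better, except for the universal constants $c$ and $C$. In the randomized lower bound, the errors may depend on earlier evaluation points.

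## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$
where $f$ is smooth but can be accessed only through computed values. Conn, Scheinberg and Toint (1996, Theorem 12) showed that all limit points generated by a class of interpolation-based trust-region methods are critical. Their theorem assumes exact values and does not bound the number of evaluations. Values produced by simulations are seldom exact, however, and their errors need not average out. Two questions then arise: how close to criticality can one get, and at what price?

We answer both for errors bounded by a known $\epsilon_f$, assuming that $\nabla f$ is $L$-Lipschitz and that $f(x_0)-\inf f\le\Gamma$. Throughout, $c$ and $C$ denote positive universal constants whose values may change, and
$$K=\frac{L\Gamma}{\epsilon^2},\qquad \tau=\frac{L\epsilon_f}{\epsilon^2}.\tag{1.2}$$

For the first question, we modify the 1996 framework so that, when its parameters are of the order of $L$, the gradient norm is eventually at most $C\sqrt{L\epsilon_f}$, or tends to zero if $\epsilon_f=0$. This level is optimal up to a constant.

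The answer to the second question is our main result. Suppose that $n\ge C$, $C\le K\le\exp(cn/\log n)$ and $\tau\le c$. Let $N_1$ and $N_2$ be the best worst-case numbers of evaluations with which deterministic and randomized algorithms reach $\|\nabla f\|\le\epsilon$, the latter in expectation and against errors that may depend on earlier evaluation points. Then
$$c\,nK\exp(c\,n\tau^q)\ \le\ N_q\ \le\ C\,nK\exp(C\,n\tau^q)\qquad(q=1,2).\tag{1.3}$$
The upper bounds are attained by our trust-region methods. Thus the prices of dimension, accuracy and noise multiply. In particular, when $\tau=n^{-1/2}$, a randomized method needs $O(nK)$ evaluations, while every deterministic method needs $\exp(\Omega(\sqrt n))$ times as many.

The main difficulty is the lower bound. It is not enough to show that one gradient is hard to estimate, since a method might pay that price once and then reuse what it has learned. We construct functions on which the price must be paid $\Omega(K)$ times.

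Section 2 reviews earlier work. The algorithms are described in Section 3 and analyzed in Section 4. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Earlier contributions

### 2.1 Trust-region methods

The 1996 theory was extended to general models and second-order points by Conn, Scheinberg and Vicente (2009), and to random models by Bandeira, Scheinberg and Vicente (2014). Garmanjani, Júdice and Vicente (2016) gave complexity bounds. With exact values, the best known order for model-based methods is $O(n\epsilon^{-2})$; see Chaudhry and Scheinberg (2025) and Cartis and Roberts (2026).

Trust regions with noisy values were studied by Sun and Nocedal (2023) and by Cao, Berahas and Scheinberg (2024). The closest results to our upper bounds are those of Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026), who track the dimension under bounded errors. Their full-space bounds require $\epsilon$ to be at least of order $\sqrt{n\epsilon_f}$, the level familiar from finite differences (Berahas *et al.*, 2022). The second paper also treats random subspaces with noise. That random directions tolerate errors of order $n^{-1/2}$ is known in convex optimization (Risteski and Li, 2016; Dvinskikh *et al.*, 2022).

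### 2.2 Lower bounds

Carmon *et al.* (2020) proved that $\Omega(K)$ gradients are needed in high dimension. For exact function values, Xia and Yuan (2026) obtained $\Omega(nK)$ when $n\ge CK\log K$, and Peng, Tang and Jia (2026) gave a deterministic version with explicit constants. Fixed dimensions are treated in arXiv:2612.42959, which also hides parts of the objective in small sets.

Superpolynomial lower bounds caused by bounded errors are known for convex problems (Singer and Vondrák, 2015; Risteski and Li, 2016). Kornowski (2026) separates deterministic from randomized methods exponentially on nonsmooth problems. We know of no earlier result that determines the joint dependence on $n$, $\epsilon$ and $\epsilon_f$ for (1.1).

### 2.3 Borrowed ideas

Our sample sets combine block nets, as in Kochol (1994), with random orthogonal frames, as in Kozak *et al.* (2023). We use concentration on the sphere in the manner of Shamir (2017). Lemma 5 adapts Maurey's sampling argument and the volume estimates of Bárány and Füredi (1988) and Carl and Pajor (1988), together with the uniqueness of generic transport plans (see Gordon and Petrov, 2017). The rounding in Lemma 7 resembles the median mechanism of Roth and Roughgarden (2010). Monotone gates come from Carmon *et al.* (2020).

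## 3 A class of trust-region algorithms for inexact values

At iteration $k$ we use models
$$m(x_k+s)=\tilde f(x_k)+\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\tag{3.1}$$
in the ball $\|s\|\le\Delta_k$, where $\tilde f$ denotes a computed value. Norms are Euclidean, and all choices made by algorithms are assumed measurable. Our assumptions are the following.

**A.1** The function $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $L>0$.

**A.2** $f(x_0)-\inf f\le\Gamma<\infty$.

**A.3** All model Hessians are symmetric and satisfy $\|H\|\le\kappa_{\rm h}$, where $\kappa_{\rm h}>0$.

**A.4** Every evaluation satisfies $|\tilde f(x)-f(x)|\le\epsilon_f$, where $\epsilon_f\ge0$ is known. The error may depend on all that has happened so far, but not on future random draws.

### 3.1 Properties of the models

Fix $\mu>0$, and let $q=1$ for the deterministic variant and $q=2$ for the randomized one. For a radius $\Delta>0$ with $\epsilon_f\le\mu\Delta^2$, define
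$$\sigma=\sigma(\Delta)=n\left(\frac{\epsilon_f}{\mu\Delta^2}\right)^q.$$
Set $b=n$ if $\sigma\le1$ and $b=\lfloor n/\sigma\rfloor$ otherwise, and let $d=\lceil n/b\rceil$. Then
$$b\sigma\le n,\qquad bd\le2n,\qquad\max[1,\sigma]\le d\le1+2\sigma.\tag{3.2}$$

Split $\mathbf R^n$ into $b$ nonzero coordinate subspaces $V_i$ of dimension at most $d$. Let $Z_i$ be a $\frac12$-net of the unit sphere of $V_i$ with at most $5^d$ points, so that
$$\|v\|\le2\max_{z\in Z_i}|\langle v,z\rangle|\qquad(v\in V_i).\tag{3.3}$$

**Procedure for computing a model gradient at $x$**

1. If $q=1$, set $Q=I$ and $\delta=\Delta/\sqrt b$. If $q=2$, draw a uniformly distributed orthogonal matrix $Q$ and set $\delta=\Delta$.
2. For each $i$, choose $g^{(i)}\in V_i$ minimizing
$$\max_{z\in Z_i}\left|\langle g^{(i)},z\rangle-\frac{\tilde f(x+\delta Qz)-\tilde f(x-\delta Qz)}{2\delta}\right|.$$
3. Return $g=Q\sum_ig^{(i)}$.

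When $\sigma\le1$, this amounts to central differences in an orthonormal frame. The blocks grow only when the errors make this necessary.

To measure the quality of the sample, put
$$r(u)=\frac{f(x+\delta u)-f(x-\delta u)}{2\delta}-\langle\nabla f(x),u\rangle,\qquad\xi_i=\max_{z\in Z_i}|r(Qz)|.$$
We use Lévy's inequality (Vershynin, 2018, Theorem 5.1.4). It provides a universal $\kappa_{\rm c}\ge1$ such that every $\lambda$-Lipschitz function $r$ of mean zero on the unit sphere satisfies $\mathbf E\exp(nr(u)^2/(\kappa_{\rm c}\lambda)^2)\le2$ for uniformly distributed $u$.

We call the sample *adequate* if $(\sum_i\xi_i^2)^{1/2}\le11\kappa_{\rm c}L\Delta$. This property does not involve the errors, and the algorithm never has to test it.

**Lemma 1** *Assume A.1 and A.4.*

*(i) The procedure uses at most $10n\,25^\sigma$ evaluations.*

*(ii) If the sample is adequate, then $\|g-\nabla f(x)\|\le\kappa_{\rm eg}\Delta$, where $\kappa_{\rm eg}=44\kappa_{\rm c}L+4\mu$.*

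*(iii) The sample is always adequate if $q=1$. If $q=2$, it is inadequate with probability at most $\frac14 25^{-16\sigma}$.*

**Proof.** There are at most $2b5^d$ evaluations, so (i) follows from (3.2).

The projection of $Q^T\nabla f(x)$ on $V_i$ has residual at most $\xi_i+\epsilon_f/\delta$ in the $i$-th fit, and hence so does $g^{(i)}$. By (3.3), these two vectors differ by at most $4(\xi_i+\epsilon_f/\delta)$. Therefore
$$\|g-\nabla f(x)\|\le4\Big(\sum_i\xi_i^2\Big)^{1/2}+\frac{4\sqrt b\,\epsilon_f}{\delta}.$$
The last term equals $4b^{1/q}\epsilon_f/\Delta$, which is at most $4\mu\Delta$ because $b\sigma\le n$. This proves (ii).

On the unit ball, A.1 gives $|r|\le L\delta/2$ and $\|\nabla r\|\le L\delta$. The first bound proves (iii) for $q=1$. For $q=2$, note that $r$ is odd and that each $Qz$ is uniformly distributed. Thus $X_i=n\xi_i^2/(\kappa_{\rm c}L\Delta)^2$ satisfies $\mathbf Ee^{X_i}\le2\cdot5^d$. By convexity, so does the average $\bar X$ of the $X_i$. Hence
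$$\mathbf P(\bar X>60d)\le2\cdot5^de^{-60d}\le\tfrac14 25^{-16d}\le\tfrac14 25^{-16\sigma}.$$
If $\bar X\le60d$, then $\sum_i\xi_i^2\le120(\kappa_{\rm c}L\Delta)^2$ by (3.2), and the sample is adequate. □

### 3.2 The algorithmic framework

Let $\eta\in(0,1)$ and $\epsilon_g>0$ be given. A *step* for the model (3.1) is any $s$ with $\|s\|\le\Delta_k$ that achieves the Cauchy decrease
$$P:=m(x_k)-m(x_k+s)\ge\tfrac12\|g\|\min[\|g\|/\kappa_{\rm h},\Delta_k].$$
The step *passes* if
$$P\ge\mu\Delta_k^2\quad\text{and}\quad\tilde f(x_k)-\tilde f(x_k+s)\ge\eta P.\tag{3.4}$$

**Trust-region algorithm for inexact values**

**Step 0: Initialization.** Choose $\Delta_0>0$ and $\Delta_{\min}$ with $\Delta_0\ge\Delta_{\min}\ge2\sqrt{\epsilon_f/(\eta\mu)}$. Evaluate $\tilde f(x_0)$ and set $k=0$.

**Step 1: Try an inexpensive model (optional).** Build any model from stored values and at most $n$ new ones, and compute a step. If it passes and $P\ge\epsilon_g\Delta_k$, go to Step 3.

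**Step 2: Resample.** Compute $g$ by the procedure above with $x=x_k$ and $\Delta=\Delta_k$. Choose any $H$ satisfying A.3 and compute a step.

**Step 3: Update.** Let $s_k$ be the last step computed and $P_k$ its predicted decrease.

- If $s_k$ passes, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=2\Delta_k$.
- Otherwise set $x_{k+1}=x_k$. Set $\Delta_{k+1}=\Delta_k/2$ if this is at least $\Delta_{\min}$, and $\Delta_{k+1}=\Delta_k$ if not.

Increment $k$ and go to Step 1.

Three comments are in order.

1. Step 1 accommodates interpolation models built from old points. As in the 1996 framework, such a model cannot cause the radius to shrink.
2. The algorithm is not a member of the 1996 class. The first test in (3.4), a variant of one used by Bandeira, Scheinberg and Vicente (2014), replaces the inner loop for small gradients. The sampling procedure and the bound $\Delta_{\min}$ are further changes.
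3. For the analysis, we regard $Q$ as drawn at the start of every iteration, even if it is not used. The iteration is *adequate* if the corresponding sample is. Given the past, this has probability at least $3/4$.

Define
$$\kappa_1=\kappa_{\rm eg}+L+\kappa_{\rm h}+\mu,\qquad\kappa=\frac{4\kappa_1}{1-\eta},\qquad\Lambda=\frac{\kappa^2}{\eta\mu}.$$
None of these depends on $n$. The algorithm does not need to know $L$, but $\Lambda\le CL$ if $\eta=\frac12$ and $\mu=\kappa_{\rm h}=L$.

**Lemma 2** *Assume A.1–A.4.*

*(i) If iteration $k$ is successful, then $f(x_k)-f(x_{k+1})\ge\frac12\eta P_k\ge\frac12\eta\mu\Delta_k^2$.*

*(ii) If iteration $k$ is adequate and $\|\nabla f(x_k)\|\ge\kappa\Delta_k$, then it is successful and $P_k\ge\min[\epsilon_g,\frac14\|\nabla f(x_k)\|]\Delta_k$.*

**Proof.** Since $\Delta_k\ge\Delta_{\min}$, we have $2\epsilon_f\le\frac12\eta\mu\Delta_k^2$. Together with (3.4), this gives (i).

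Part (ii) is clear if the step of Step 1 is accepted. Otherwise Lemma 1 gives $\|g\|\ge\frac12\|\nabla f(x_k)\|\ge\kappa_{\rm h}\Delta_k$, so
$$P_k\ge\tfrac14\|\nabla f(x_k)\|\Delta_k\ge\frac{\kappa_1\Delta_k^2}{1-\eta}.$$
The computed decrease differs from $P_k$ by at most $(\kappa_{\rm eg}+\frac12L+\frac12\kappa_{\rm h})\Delta_k^2+2\epsilon_f\le\kappa_1\Delta_k^2$. Both tests in (3.4) therefore hold. □

## 4 Convergence analysis

We start with the limit points. For $q=1$, the words "almost surely" and "expected" may be deleted throughout this section.

**Theorem 3** *Assume A.1–A.4. Then, almost surely,*
$$\limsup_{k\to\infty}\|\nabla f(x_k)\|\le2\kappa\Delta_{\min}.$$
*For the smallest permitted $\Delta_{\min}$, every limit point $x_*$ thus satisfies $\|\nabla f(x_*)\|\le4\sqrt{\Lambda\epsilon_f}$, and is critical if $\epsilon_f=0$.*

**Proof.** By Lemma 2(i), the sum of $\Delta_k^2$ over successful iterations is finite. Suppose first that $\Delta_{\min}>0$. Then there are finitely many successes, so eventually $x_k=x_*$ and $\Delta_k<2\Delta_{\min}$. Almost surely, infinitely many iterations are adequate. Lemma 2(ii) then forces $\|\nabla f(x_*)\|<2\kappa\Delta_{\min}$.

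Now let $\Delta_{\min}=0$. Every failure halves the radius, so $\Delta_k\to0$. Fix $\epsilon>0$, and let $\mathcal E_k$ be the event that $\|\nabla f(x_k)\|>\epsilon$ and $\Delta_k\le\epsilon/\kappa$. On $\mathcal E_k$, the conditional expected decrease of $f$ is at least $\frac38\eta\min[\epsilon_g,\epsilon/4]\Delta_k$. The total decrease is at most $\Gamma$ and $\Delta_k\to0$, so almost surely
$$\sum_{k:\ \|\nabla f(x_k)\|>\epsilon}\Delta_k<\infty.\tag{4.1}$$

On $\mathcal E_k$, the conditional expectation of $1/\Delta_{k+1}$ is at most $7/(8\Delta_k)$. Start the sequence $1/\Delta_k$ at any fixed index and stop it when $\mathcal E_k$ first fails. The result is a nonnegative supermartingale, which is almost surely bounded. As $\Delta_k\to0$, the stopping time is finite. Hence $\|\nabla f(x_k)\|\le\epsilon$ infinitely often.

By (4.1), the distance from $x_k$ to the next iterate with this property tends to zero. Thus A.1 gives $\limsup_k\|\nabla f(x_k)\|\le\epsilon$. Letting $\epsilon\to0$ along a sequence completes the proof. □

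The order $\sqrt{L\epsilon_f}$ cannot be improved. Let $t$ be the first coordinate of $x$ multiplied by $\sqrt{L/\epsilon_f}$. Both $\epsilon_f\sin t$ and $\epsilon_f\cos t$ are consistent with $\tilde f\equiv0$, and their squared gradient norms sum to $L\epsilon_f$. For one of them, any given algorithm has $\limsup_k\|\nabla f(x_k)\|\ge\sqrt{L\epsilon_f/2}$ with probability at least $\frac12$.

We next count evaluations. An unlucky sample may lead to a smaller radius, where sampling is much more expensive. The probability in Lemma 1(iii) is small enough to compensate for this.

**Theorem 4** *Assume A.1–A.4, and let $\epsilon>0$ satisfy $2\kappa\Delta_{\min}\le\epsilon\le\kappa\Delta_0$. The expected number of evaluations needed to produce an iterate with $\|\nabla f(x_k)\|\le\epsilon$ is at most*
$$14\,n\left(\frac{48\Lambda\Gamma}{\epsilon^2}+\log_2\frac{2\kappa\Delta_0}{\epsilon}\right)25^{\,n(4\Lambda\epsilon_f/\epsilon^2)^q}.$$

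**Proof.** Say that an iteration has level $j\in\mathbf Z$ if its radius is $2^{-j}\Delta_0$, and let $\sigma_j$ be the corresponding value of $\sigma$. By Lemma 1(i), such an iteration costs at most $w_j=14n\,25^{\sigma_j}$ evaluations, even if we charge it for $\tilde f(x_0)$.

Let $j_*\ge0$ be the level whose radius lies in $(\epsilon/(2\kappa),\epsilon/\kappa]$. Then $j_*\le\log_2(2\kappa\Delta_0/\epsilon)$ and $\sigma_{j_*}\le n(4\Lambda\epsilon_f/\epsilon^2)^q$.

Consider the iterations that precede both the first iterate with $\|\nabla f\|\le\epsilon$ and a fixed index $\bar k$. Let $S_j$ and $U_j$ count the successful and unsuccessful ones at level $j$. Lemma 2(i) gives
$$\sum_{j\le j_*}S_j\le\bar S:=8\Lambda\Gamma/\epsilon^2.$$
Crossings between two adjacent levels alternate in direction. Hence $U_j\le S_{j+1}$ for $j<0$, $U_j\le S_{j+1}+1$ for $0\le j<j_*$, and $S_{j+1}\le U_j$ for $j\ge0$. The levels below $j_*$ therefore cost at most $w_{j_*}(2\bar S+j_*)$ in total.

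For $j\ge j_*$, put $T_j=\mathbf E(S_j+U_j)$. Only inadequate iterations can fail at these levels, so $\mathbf EU_j\le\frac14 25^{-16\sigma_j}T_j$. In particular $T_j\le2\mathbf ES_j$, and thus
$$T_{j+1}\le2\mathbf ES_{j+1}\le2\mathbf EU_j\le\tfrac12 25^{-16\sigma_j}T_j.$$
Since $\sigma_{j+1}\le16\sigma_j$, we obtain $w_{j+1}T_{j+1}\le\frac12w_jT_j$. These levels therefore have expected cost at most $2w_{j_*}T_{j_*}\le4w_{j_*}\bar S$. Add the two contributions and let $\bar k\to\infty$. □

## 5 A matching lower bound

We first show that one unknown direction can be hidden from about $n\exp(cn\tau^q)$ evaluations. We then arrange $\Omega(K)$ such problems so that they can only be solved one after another.

### 5.1 Hiding one direction

A *key* is a $C^2$ function $\psi$ on $\mathbf R^\nu$ such that, for some unit vector $\hat v$ and all $w$,
$$|\psi(0)|\le\tfrac1{12},\qquad\|\nabla\psi(w)-\hat v\|\le\tfrac1{12},\qquad\|\nabla^2\psi(w)\|\le1.$$
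A point $w$ is *locked* for $\psi$ if $\|w\|\ge2$ or $\psi(w)\le\frac14$.

**Lemma 5** *There is a universal $c>0$ with the following property. If $0\le\theta\le1$ and $w_1,\dots,w_J$ are distinct points of $\mathbf R^\nu$ with $J\le c\nu\exp(c\nu\theta^2)$, then some unit vector $\hat v$ satisfies*
$$|\langle\hat v,w_i-w_j\rangle|\le\theta\|w_i-w_j\|\quad\text{for all }i,j.$$

**Proof.** If $J\le\nu$, take $\hat v$ orthogonal to all the differences. Otherwise, by choosing $c$ small, we may assume that $\nu\theta^2$ exceeds any given constant.

Suppose that no such $\hat v$ exists. For $i\ne j$, write $d_{ij}=\|w_i-w_j\|$ and $u_{ij}=(w_i-w_j)/d_{ij}$. By separation, the convex hull of the $u_{ij}$ contains the ball of radius $\theta$ about the origin. Choose costs $\gamma_{ij}\in[d_{ij},2d_{ij}]$ for the ordered pairs that are linearly independent over the rationals, and put $\gamma_{ii}=0$.

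Every $x$ with $\|x\|\le\theta/2$ can be written as $x=\sum_{i\ne j}a_{ij}(w_i-w_j)$ with $a_{ij}\ge0$ and $\sum a_{ij}\gamma_{ij}\le1$. Take a representation of least cost. Let $X$ equal $u_{ij}$ with probability $a_{ij}d_{ij}$, and $0$ with the remaining probability. Then $\mathbf EX=x$ and $\|X\|\le1$. For $k=\lceil16/\theta^2\rceil$, some realization of the average of $k$ independent copies of $X$ is therefore within $k^{-1/2}\le\theta/4$ of $x$.

This average is determined by a multiset of at most $k$ pairs $(i,j)$ with $a_{ij}>0$. The multiset is a cheapest matching of its first indices to its second indices. Indeed, exchanging a small multiple of it for a cheaper matching would preserve $x$ and reduce the cost. By rational independence, it is thus determined by its multisets of first and second indices.

Consequently, $\binom{J+k}{k}^2$ balls of radius $\theta/4$ cover a ball of radius $\theta/2$. Comparing volumes gives $2^\nu\le(3(J+k)/k)^{2k}$. With $t=\nu/k\ge\nu\theta^2/17$, which is large, we get
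$$J\ge\frac\nu t\Big(\frac{2^{t/2}}3-1\Big)\ge\nu e^{t/4}\ge\nu e^{\nu\theta^2/68}.$$
This is a contradiction for small $c$. □

**Lemma 6** *There is a universal $c>0$ such that, for $0\le\zeta\le\frac14$ and any $B\le c\nu\exp(c\nu\zeta)$ points $w_i\in\mathbf R^\nu$, some key satisfies $|\psi(w_i)|\le\zeta$ for all $i$. In particular, all these points are locked.*

**Proof.** Add the origin to the points and apply Lemma 5 with $\theta=\sqrt\zeta/6\le\frac1{12}$. If $\theta=0$, take $\psi=\langle\hat v,\cdot\rangle$. Otherwise let
$$h_0(w)=\min_i\,[\langle\hat v,w_i\rangle+\theta\|w-w_i\|].$$
This function is $\theta$-Lipschitz and agrees with $\langle\hat v,\cdot\rangle$ at the points. Following Lasry and Lions (1986), define
$$h_1(w)=\inf_y\,[h_0(y)+\tfrac14\|w-y\|^2],\qquad h_2(w)=\sup_y\,[h_1(y)-\tfrac12\|w-y\|^2].$$
Both are $\theta$-Lipschitz, and $|h_2-h_0|\le\theta^2$.

The function $h_2+\frac12\|\cdot\|^2$ is a supremum of affine functions, hence convex. Also,
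$$h_2(w)-\tfrac12\|w\|^2=\sup_y\,[h_1(y)-\tfrac14\|y\|^2-\tfrac14\|y-2w\|^2]$$
is concave, because the bracket is jointly concave in $(w,y)$. Convolving $h_2$ with a smooth probability density supported in the ball of radius $\theta$ thus gives a function $h_3$ with $\|\nabla h_3\|\le\theta$, $\|\nabla^2h_3\|\le1$ and $|h_3-h_0|\le2\theta^2$. Take $\psi=\langle\hat v,\cdot\rangle-h_3$. □

Against a randomized algorithm, the key must be chosen in advance.

**Lemma 7** *There are universal $c,C>0$ with the following property. Let $\nu\ge C$ and $0\le\zeta\le\frac14$. Let $v\sim N(0,I/\nu)$ and $\psi=\langle v,\cdot\rangle$. There is a rule for answering queries $w_1,w_2,\dots$ by numbers $\tilde\psi_i$, depending only on $v,w_1,\dots,w_i$, such that:*

*(i) $|\tilde\psi_i-\psi(w_i)|\le\zeta$ whenever $\|w_i\|\le3$;*

*(ii) for every deterministic adaptive choice of $B\le c\nu\exp(c\nu\zeta^2)$ queries, with probability at least $1-e^{-c\nu}$, $\psi$ is a key and all the queries are locked.*

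**Proof.** The function $\psi$ is a key if $|\|v\|-1|\le\frac1{12}$, which fails with probability exponentially small in $\nu$. It remains to bound the probability of an unlocked query. Put $t=\zeta\sqrt\nu/3$.

If $t\le2$, answer exactly. For small $c$ we have $B\le\nu/256$. Orthonormalize the queries in order. The coordinates of $v$ along the resulting vectors are independent $N(0,1/\nu)$ variables. An unlocked query forces the projection of $v$ on their span to have norm above $\frac18$. By Chernoff's bound, this has probability at most
$$\mathbf P(\chi_B^2>\nu/64)\le2^{B/2}e^{-\nu/256}\le e^{-\nu/512}.$$

Now let $t>2$. Answer $0$ if $\|w_i\|>3$. Otherwise, let $\bar v$ be the conditional mean of $v$ given the previous answers, and round $\psi(w_i)$ to the nearest point of $\langle\bar v,w_i\rangle+2\zeta\mathbf Z$. Each sequence of answers confines $v$ to an intersection of slabs, which we call a *cell*.

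If a Gaussian with covariance $I/\nu$ is conditioned on a convex set of positive measure, then $\langle v,w\rangle$ has variance at most $\|w\|^2/\nu$ (Brascamp and Lieb, 1976). Applied to exponential tilts, this bounds the second derivative of the logarithmic moment generating function. Hence, given the previous answers,
$$\mathbf P\big(\pm\langle v-\bar v,w_i\rangle\ge a\big)\le e^{-\nu a^2/18}\qquad(a\ge0).$$
The answer with integer offset $j\ne0$ thus has conditional probability at most $e^{-(2|j|-1)^2t^2/2}$. The square roots of the conditional probabilities of all possible answers therefore sum to at most $1+3e^{-t^2/4}$. By induction on the number of queries,
$$\sum_{\text{final cells }\mathcal C}\sqrt{\mathbf P(\mathcal C)}\le\exp(3Be^{-t^2/4}).$$

Each final cell determines $w_1,\dots,w_B$. The set of $v$ that unlock one of these fixed points has Gaussian measure at most $Be^{-\nu/128}$. The measure of its intersection with the cell is at most the geometric mean of the two measures. Summing over cells, the probability of an unlocked query is at most
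$$\sqrt B\,e^{-\nu/256}\exp(3Be^{-t^2/4}).$$
Since $t^2/4=\nu\zeta^2/36$, this is exponentially small in $\nu$ when $c$ is small. □

### 5.2 Chaining the hidden directions

Fix a smooth nondecreasing function $h$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Let $\beta(t)=\int_{-\infty}^th$. This function is convex and $1$-Lipschitz, and $0\le\beta(t)\le t\beta'(t)$.

Let $D_0$ be a sufficiently large universal constant, and define
$$r_l=D_l^{0.6},\qquad R_l=D_l^{0.7},\qquad W_l=D_l^{0.8},\qquad D_{l+1}=2D_l+7R_l.$$
The product $\prod_l(1+3.5D_l^{-0.3})$ is at most $2$ for large $D_0$, so
$$2^lD_0\le D_l\le2^{l+1}D_0.\tag{5.1}$$

The functions of *level* $0$ are, for keys $\psi$,
$$G_\psi(w)=\frac{D_0}5\Big[\big(1-h(\|w\|-2)\big)\,\beta\big(\tfrac12-\psi(w)\big)+C_0\,\beta(\|w\|-1)\Big].\tag{5.2}$$
The first term in brackets vanishes for $\|w\|\ge3$. It lies in $[0,5]$ and has universally bounded first and second derivatives. We choose $C_0$ to exceed the bound on its gradient by $1$. With $c_0=\beta(\frac14)/5\in(0,1)$, we have
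$$G_\psi(w)\ge c_0D_0\quad\text{whenever }w\text{ is locked}.\tag{5.3}$$

A function of level $l+1$ is composed from two functions $G_1(u)$ and $G_2(u)$ of level $l$. It uses new variables $y\in\mathbf R^{d_l}$ and a *centre* $z$ with $\|z\|\le R_l/2$. Dropping the index $l$ and writing $\rho=\|y-z\|$, put
$$\chi(\rho)=1-h(\rho/r-1),\qquad\phi(t)=1-h(t/W-1),\qquad p(\rho)=-R\,\beta(4-\rho/R),$$
$$\omega(\rho)=\int_0^\rho h(2t/r-1)\,h(3-t/r)\,dt,\qquad a(y)=2R\,\beta(\|y\|/R-1).$$
The new function is
$$G(u,y)=(1-\chi(\rho))\,G^+ +\chi(\rho)\,G_2(u)+\omega(\rho)+a(y),\tag{5.4}$$
where
$$G^+=G_1(u)+D+4R+\phi(G_1(u))\,p(\rho).$$

The idea is as follows. The second problem $G_2$ is visible only in a small ball around $z$. The term $\phi(G_1)p$ leads towards this ball, but is switched on only after $G_1$ has been nearly minimized. Both problems use the same variables $u$, so the number of problems doubles at the cost of only $d_l$ new variables.

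**Lemma 8** *There are a universal constant $M\ge1$ and functions $A_l\ge0$ with $A_l(0)=0$, independent of the keys and centres, such that every function $G$ of level $l$ is $C^2$ and satisfies:*

*(a) $A_l\le G\le A_l+D_l$;*

*(b) $\|\nabla^2G\|\le M$;*

*(c) $G\le W_l$ at every point where $\|\nabla G\|<1$.*

**Proof.** We argue by induction, with a bound $M_l\ge1$ in (b).

*Level $0$.* Property (a) holds with $A_0=\frac15D_0C_0\beta(\|w\|-1)$, and (b) holds with $M_0=CD_0$. If $\|w\|\ge2$, then $\|\nabla G_\psi\|\ge D_0/5\ge1$. If $\|w\|\le2$, the definition of a key gives
$$\langle\nabla\psi(w),\hat v-w\rangle\ge1-\langle\hat v,w\rangle-\tfrac14\ge\tfrac12-\psi(w).$$
Since $\beta(t)\le t\beta'(t)$, and $A_0$ is convex and vanishes at $\hat v$, it follows that
$$G_\psi(w)\le\langle\nabla G_\psi(w),w-\hat v\rangle\le3\|\nabla G_\psi(w)\|.$$
This proves (c).

*Induction step for (a).* We have $-4R\le p\le0$ and $0\le\omega\le\min[\rho,3r]$. Property (a) at level $l$ yields
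$$G_1+D\le G^+\le G_1+D+4R,\qquad0\le G^+-G_2\le2D+4R.\tag{5.5}$$
Hence (a) holds at level $l+1$ with $A_{l+1}=A_l+a$.

*Induction step for (c).* For $\rho>0$, the derivative of $G$ in the direction $(y-z)/\rho$ is
$$-\chi'\,(G^+-G_2)+(1-\chi)\,\phi(G_1)\,p'+\omega'+\langle\nabla a,(y-z)/\rho\rangle.\tag{5.6}$$
All four terms are nonnegative. For the last one, note that $\nabla a=0$ unless $\|y\|>R$, while $\|z\|\le R/2$.

Suppose that $\|\nabla G\|<1$. We cannot have $r\le\rho\le2r$, since $\omega'=1$ there.

If $\rho>2r$, then $\chi=0$ and $\nabla_uG=(1+\phi'p)\nabla G_1$ with $\phi'p\ge0$. Thus $\|\nabla G_1\|<1$, so $G_1\le W$ and $\phi(G_1)=1$. If $\rho\le3R$, the second term of (5.6) then equals $1$. If $\rho>3R$, then $\|y\|\ge2R$ and the fourth term is at least $2(\|y\|-R/2)/(\|y\|+R/2)>1$. Both cases are impossible.

Therefore $\rho<r$, where $G=G_2+\omega$. It follows that $\|\nabla G_2\|<1$ and $G\le W_l+r_l\le W_{l+1}$.

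*Induction step for (b).* The function $G$ is $C^2$ because it equals $G_2$ for $\rho\le r/2$. A nonnegative function $\varphi$ with $\|\nabla^2\varphi\|\le M'$ satisfies $\|\nabla\varphi\|^2\le2M'\varphi$. We apply this to $G_1$ and to $G_1-G_2+D$. It gives $\|\nabla G_1\|^2\le4M_lW$ wherever $\phi'(G_1)$ or $\phi''(G_1)$ is nonzero, and $\|\nabla G_1-\nabla G_2\|^2\le8M_lD$ everywhere.

The $i$-th derivatives of $\chi$ and $\phi$ are $O(r^{-i})$ and $O(W^{-i})$. Moreover, $|p'|,|\omega'|\le1$, and $p''$, $\omega''$ and $\nabla^2a$ are $O(1/r)$. Differentiating (5.4) and using (5.5), we find
$$\|\nabla^2_{uu}G\|\le M_l+O\Big(\frac{M_lR}W\Big),\quad\|\nabla^2_{uy}G\|=O\Big(\frac{\sqrt{M_lD}}r+\sqrt{\frac{M_l}W}\Big),\quad\|\nabla^2_{yy}G\|=O\Big(\frac D{r^2}\Big),$$
with constants that depend only on $h$. In the last estimate, $G-a$ is radial about $z$ and constant for $\rho\le r/2$, so its angular curvature is bounded by $2/r$ times its radial derivative.

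We may thus take $M_{l+1}=M_l(1+CD_l^{-0.1})$. By (5.1), these numbers are bounded. □

A function $F$ of level $\ell$ has variables $x=(w,y_0,\dots,y_{\ell-1})$ and is described by a binary tree. Its leaves carry keys $\psi_j$, $0\le j<2^\ell$. We number them so that, in the composition from level $l$ to level $l+1$, leaf $j$ belongs to the first argument exactly when the binary digit of $j$ of weight $2^l$ is $1$. Let $I(j)$ be the set of these $l$, and let $z_{l,j}$ be the centre of that composition. The leaves will be visited in decreasing order.

The *data preceding* $j$ are the keys $\psi_i$ with $i>j$, together with the centres of all compositions whose first argument contains only leaves $i>j$. These data grow as $j$ decreases, and they do not include $z_{l,j}$ for $l\in I(j)$. We call $j$ *essential* if
$$(c_0+(j\bmod2^l))\,D_0\ge2W_l\qquad(l=0,\dots,\ell).$$

**Lemma 9** *At least half of the leaves are essential. For each essential $j$, there are functions $\alpha_j$ and $\lambda_j$, with $0\le\lambda_j\le1$, that are determined by the data preceding $j$ and have the following property. If $w$ is locked for $\psi_j$ and*
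$$\|y_l-z_{l,j}\|>3r_l\quad\text{for all }l\in I(j),\tag{5.7}$$
*then*
$$F(x)=\alpha_j(x)+\lambda_j(x)G_{\psi_j}(w)\quad\text{and}\quad\|\nabla F(x)\|\ge1.$$

**Proof.** A residue $i$ modulo $2^l$ can violate the $l$-th condition only if $1+i<2W_l/(c_0D_0)$. By (5.1), the proportion of such residues is at most $4D_l^{-0.2}/c_0$. These proportions sum to at most $\frac12$ for large $D_0$.

Let $F_l$ be the function of level $l$ that contains leaf $j$. We claim that
$$F_l(x)\ge(c_0+(j\bmod2^l))\,D_0.$$
For $l=0$ this is (5.3). If $l\in I(j)$, then $\chi=0$ by (5.7), so $F_{l+1}\ge F_l+D_l\ge F_l+2^lD_0$. If $l\notin I(j)$, then $F_{l+1}\ge F_l$ by (5.5). This proves the claim.

As $j$ is essential, $F_l(x)\ge2W_l$ for all $l$. Taking $l=\ell$ in Lemma 8(c) gives $\|\nabla F(x)\|\ge1$. For $l\in I(j)$ we have $\phi(F_l)=0$, so
$$F_{l+1}=F_l+D_l+4R_l+\omega(3r_l)+a(y_l).$$
For $l\notin I(j)$, formula (5.4) reads $F_{l+1}=\chi F_l+(\text{other terms})$, where $\chi$ and the other terms depend only on data preceding $j$. Composing these affine relations defines $\alpha_j$ and $\lambda_j$. □

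### 5.3 The complexity of the problem

An *algorithm* is now any rule that chooses each evaluation point from the previous values and, if it is randomized, from a random seed. It may know $n$, $L$, $\Gamma$, $\epsilon$ and $\epsilon_f$. An output that has not been evaluated counts as one further evaluation.

**Theorem 10** *There are universal constants $c,C>0$ with the following property. Let $n\ge C$, $\epsilon_f\ge0$ and $C\le K\le\exp(cn/\log n)$, with $K$ and $\tau$ given by (1.2). Consider any algorithm, and put $q=1$ if it is deterministic and $q=2$ if it is randomized. Then there are a $C^2$ function $f$ satisfying A.1 and A.2, and errors satisfying A.4, such that $\|\nabla f\|>\epsilon$ at each of the first*
$$\big\lfloor c\,nK\exp\big(c\,n\min[\tau,1]^q\big)\big\rfloor$$
*points evaluated. This holds surely if $q=1$, and with probability at least $3/4$ if $q=2$.*

**Proof.** *Scaling.* We may assume that $x_0=0$. We take
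$$f(x)=\frac{4M\epsilon^2}L\,F\Big(\frac{Lx}{2M\epsilon}\Big),$$
where $F$ has level $\ell$ and $2^\ell\le K/(8MD_0)$. By Lemma 8 and (5.1), A.1 and A.2 hold. Also $\|\nabla f\|\ge2\epsilon$ wherever $\|\nabla F\|\ge1$ at the scaled point. With $\zeta=\min[\tau,1]/(MD_0)\le\frac14$, an error of $D_0\zeta/5$ in $F$ is an error of at most $\epsilon_f$ in $f$. We work with $F$ from now on.

*Parameters.* Put $\nu=\lceil n/2\rceil$ and $\sigma=n\min[\tau,1]^q$. For a small universal $c_1$, the number $B=\lfloor c_1ne^{c_1\sigma}\rfloor$ is permitted in Lemma 6 if $q=1$, and in Lemma 7 if $q=2$.

If $e^{c_1\sigma}\ge K^2$, take $\ell=0$. Otherwise take $\ell$ as large as the scaling allows. In both cases
$$N:=\lceil2^{\ell-1}\rceil B\ge c\,nKe^{c_1\sigma/2}.$$
It suffices to treat the first $N$ evaluations.

If $\ell\ge1$, then $N\le nK^3$, and we set $d_l=\lceil20\log(8\ell N)/\log D_l\rceil$. By (5.1),
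$$\sum_{l<\ell}d_l\le\ell+30\,(1+\log\ell)\log(8\ell N)\le n/4.$$
The last inequality uses $\ell\le\log_2K$ and $\log K\le cn/\log n$, with $c$ small and $n$ large. The variables of $F$ therefore fit in $\mathbf R^n$, and any remaining coordinates are ignored.

*Centres.* Choose a maximal subset of the ball of radius $R_l/2$ in $\mathbf R^{d_l}$ whose mutual distances exceed $6r_l$. It has at least
$$(R_l/(12r_l))^{d_l}\ge D_l^{d_l/20}\ge8\ell N$$
points. Draw all centres independently and uniformly from these finite sets. A fixed point then lies within $3r_l$ of a given centre with probability at most $1/(8\ell N)$.

*A simulated run.* Split the $N$ evaluations into consecutive groups of size $B$, and assign the groups to essential leaves in decreasing order. Give all other leaves a fixed linear key. In the group of leaf $j$, answer a query $x$ by
$$\alpha_j(x)+\lambda_j(x)\tilde G,\tag{5.8}$$
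where $\tilde G$ is the expression (5.2) with $\psi(w)$ replaced by a number $\tilde\psi$ defined as follows.

- If $q=1$, use $\tilde\psi=0$. At the end of the group, obtain $\psi_j$ from Lemma 6 applied to the $w$-components of its queries.
- If $q=2$, draw independent vectors $v_j$ in advance and obtain $\tilde\psi$ from Lemma 7. Let $\psi_j=\langle v_j,\cdot\rangle$ if this is a key, and use the fixed key otherwise.

This is well defined, because $\alpha_j$ and $\lambda_j$ involve only data preceding $j$.

The queries in the group of $j$ depend only on the seed, the data preceding $j$ and, when $q=2$, the vectors $v_i$ with $i\ge j$. They are thus independent of the centres $z_{l,j}$ with $l\in I(j)$. By a union bound, all $N$ queries satisfy (5.7) for their own leaf, except with probability at most $\frac18$.

If $q=1$, all queries are locked for the key of their group. If $q=2$, condition on the seed, the centres and the $v_i$ with $i>j$, and apply Lemma 7 to the group of $j$. The probability that its conclusion fails for some group is at most $2^\ell e^{-c\nu}\le\frac18$.

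With probability at least $\frac34$, Lemma 9 therefore applies to every query. Then $\|\nabla F\|\ge1$ at all of them. Moreover, $\beta$ is $1$-Lipschitz and (5.2) does not involve $\psi$ when $\|w\|\ge3$. Hence every answer (5.8) is within $D_0\zeta/5$ of $F(x)$.

*The actual run.* Return (5.8) whenever it is within $D_0\zeta/5$ of $F(x)$, and return $F(x)$ otherwise. These errors always satisfy A.4. On the event just described, the actual and simulated runs coincide.

If $q=1$, fix any centres for which that event occurs. If $q=2$, the centres and the $v_j$ are independent of the seed. By Fubini's theorem, they can be fixed so that the event has probability at least $\frac34$ over the seed. □

For a deterministic algorithm that never repeats a point, the errors just constructed are the values of a single fixed function. For a randomized algorithm they depend on the earlier evaluation points, but not otherwise on the seed.

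**Theorem 11** *There are universal constants $c,C>0$ such that (1.3) holds, for the problems defined by A.1, A.2 and A.4, whenever $n\ge C$, $C\le K\le\exp(cn/\log n)$ and $\tau\le c$. The upper bound requires only $K\ge1$ and $\tau\le c$, and is attained by the algorithm of Section 3.2.*

**Proof.** The lower bound follows from Theorem 10. For the upper bound, choose $\eta=\frac12$, $\mu=\kappa_{\rm h}=L$, the smallest permitted $\Delta_{\min}$, and $\Delta_0=\epsilon/\kappa$. Then $\Lambda\le CL$. The condition $2\kappa\Delta_{\min}\le\epsilon$ holds for $\tau\le c$, and Theorem 4 applies. □

## 6 Conclusions and perspectives

We have extended the convergence theory of derivative-free trust-region methods to bounded errors, with a limiting accuracy that is optimal and independent of the dimension. In the range of Theorem 11, the cost of the methods is also optimal, up to the constant factors in front of and inside the exponential. In that range, the noise-free order $nK$ survives down to $\epsilon\asymp n^{1/2}\sqrt{L\epsilon_f}$ for deterministic methods, and down to $\epsilon\asymp n^{1/4}\sqrt{L\epsilon_f}$ for randomized ones. Below these levels, every method must pay the exponential factor in (1.3).

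Several questions remain. The lower bound does not cover $K>\exp(cn/\log n)$, and hence says nothing about $\epsilon\to0$ in a fixed dimension. We do not know whether the randomized lower bound persists when the error must be a fixed function of $x$. Our algorithm needs a bound on the errors, and it would be useful to adapt to an unknown one. Finally, our constants are large, and we make no claim about numerical performance.

## References

A. S. Bandeira, K. Scheinberg and L. N. Vicente (2014). Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.* 24.

I. Bárány and Z. Füredi (1988). Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.* 102.

A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg (2022). A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22.

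H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

L. Cao, A. S. Berahas and K. Scheinberg (2024). First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. *Math. Program.* 207.

B. Carl and A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.

C. Cartis and L. Roberts (2026). A note on the complexity of random subspace model-based methods for derivative-free optimization. arXiv:2608.17307.

A. Chaudhry and K. Scheinberg (2025). On complexity of model-based derivative-free methods. arXiv:2510.14935.

A. Chaudhry, K. Scheinberg and S. Sun (2026). Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441.

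A. R. Conn, K. Scheinberg and Ph. L. Toint (1996). On the convergence of derivative-free methods for unconstrained optimization. Report 96/10, FUNDP, Namur.

A. R. Conn, K. Scheinberg and L. N. Vicente (2009). Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM J. Optim.* 20.

D. Dvinskikh, V. Tominin, Y. Tominin and A. Gasnikov (2022). Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114.

*Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

R. Garmanjani, D. Júdice and L. N. Vicente (2016). Trust-region methods without using derivatives: worst case complexity and the nonsmooth case. *SIAM J. Optim.* 26.

J. Gordon and F. Petrov (2017). Combinatorics of the Lipschitz polytope. *Arnold Math. J.* 3.

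M. Kochol (1994). Constructive approximation of a ball by polytopes. *Math. Slovaca* 44.

G. Kornowski (2026). The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

D. Kozak, C. Molinari, L. Rosasco, L. Tenorio and S. Villa (2023). Zeroth-order optimization with orthogonal random directions. *Math. Program.* 199.

J.-M. Lasry and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.

Y. Peng, Z. Tang and W. Jia (2026). Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

A. Risteski and Y. Li (2016). Algorithms and matching lower bounds for approximately-convex optimization. *Advances in Neural Information Processing Systems* 29.

A. Roth and T. Roughgarden (2010). Interactive privacy via the median mechanism. *Proc. 42nd ACM Symposium on Theory of Computing.*

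O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* 18.

Y. Singer and J. Vondrák (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *Advances in Neural Information Processing Systems* 28.

S. Sun and J. Nocedal (2023). A trust region method for noisy unconstrained optimization. *Math. Program.* 202.

R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.

Y. Xia and X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
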